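# How Many Experiments Make the Interventional Kullback-Leibler Divergence a Certificate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal model is usually checked in a few environments and then trusted in others. Wildberger, Guo, Bhattacharyya and Schölkopf (2023) proposed the Interventional Kullback-Leibler (IKL) divergence for this check. They gave a condition on the intervention targets, met by two target sets on the complete graph, under which zero divergence identifies the model. We ask how many target sets are needed before a *small* divergence guarantees accurate predictions for single-variable interventions.

For $d$ binary variables with mechanisms bounded away from zero, the answer is $\tilde\Theta(\sqrt d)$. We construct one model such that perfect interventions on any $m$ target sets leave an alternative with constant prediction error and IKL divergence $e^{-\Omega(d/m^2)}$. Conversely, every model has $O(\sqrt{d\log d})$ target sets on which inverse-polynomial divergence excludes all such alternatives. If the environments are chosen from the graph alone, the answer rises to $\Theta(d/\log d)$.

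## 1 Introduction

Data from several environments can separate causal models that agree observationally. The IKL divergence of Wildberger et al. (2023) turns this into a score for an estimate $\mathscr Q$ of a ground truth $\mathscr P$. Their paper offers two guarantees. Its identification theorem concerns the whole model, but requires the score to be exactly zero. Its estimation theorem allows a small positive score, but concerns only the environments on which the score was computed.

A natural improvement would combine the two, so that a small score on a few environments implies accuracy under interventions that were never performed. We determine how far this is possible. We ask only for accuracy under single-variable interventions, and we allow a polynomial loss in the dimension $d$.

Section 2 fixes the setting. Section 3 reviews related work and states the results, first for environments chosen from the graph and then in general. Section 4 discusses their scope. Our contributions are the following.

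- If the environments depend only on the estimated graph, $\Theta(d/\log d)$ target sets are necessary and sufficient (Theorem 5).
- There is a single model that needs $\Omega(\sqrt{d/\log d})$ target sets, however they and the assigned values are chosen (Theorem 6). The exponent $d/m^2$ behind this bound is optimal for randomized designs (Proposition 11).
- Every model can be certified against all ground truths at once with $O(\sqrt{d\log d})$ target sets. No faithfulness or sparsity assumption is needed (Theorem 10).

## 2 Problem Setting and Preliminaries

### 2.1 Causal Terminology

Let $d\ge2$ and $\mathbf X\in\{\pm1\}^d$. Logarithms are natural, and $\|P-Q\|_1=2D_{\rm TV}(P,Q)$.

**Definition 1 (Regular model).** A causal graphical model $\mathscr P=(P,G_P)$ consists of a DAG and a distribution $P=\prod_i p_i$, where $p_i=P(x_i\mid \mathbf{pa}_i^{G_P})$. It is *regular* if every $p_i$ takes values in $[1/4,3/4]$.

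The estimate $\mathscr Q=(Q,G_Q)$ has mechanisms $q_i$. We number the variables along a topological order of $G_Q$, so that $q_i=Q(x_i\mid x_{<i})$. A hard intervention $z=(I,a)$ with target set $I$ produces
$$P^z(x)=\mathbf 1[x_I=a]\prod_{j\notin I}p_j .$$

### 2.2 Multi-environment certification

An environment $e$ is a *perfect* intervention: the values on its target set $I_e$ are drawn from a product distribution $\nu_e$. This includes hard interventions and the observational case. We count distinct nonempty target sets, and allow any number of environments on each.

By the known-interventions theorem of Wildberger et al., their divergence can be written as
$$D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}D_{\rm KL}\Big(P^e\,\Big\|\prod_{j\notin I_e}q_j\prod_{j\in I_e}P^e(x_j\mid\mathbf{pa}_j^{G_Q})\Big).$$
Replacing the last product by $\nu_e$ adds nonnegative conditional divergences. Hence
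$$D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)\le\frac1{|\mathcal E|}\sum_{e}\mathbb E_{a\sim\nu_e}D_{\rm KL}(P^{I_e,a}\|Q^{I_e,a}),\tag{1}$$
with equality when all interventions are hard.

**Definition 2 (Certificate).** The *single-variable error* is
$$\Delta(\mathscr P,\mathscr Q)=\max_{i\in[d],\,b=\pm1}D_{\rm TV}(P^{i,b},Q^{i,b}).$$
A family $\mathcal E$ is an *$(\epsilon,\delta)$-certificate* for $\mathscr Q$ if every regular $\mathscr P$ with $D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)\le\epsilon$ has $\Delta(\mathscr P,\mathscr Q)\le\delta$. As $d$ grows, we call certificates *stable* if $\delta\le1/15$ and $\epsilon\ge d^{-O(1)}$.

**Lemma 3.** *Regular models satisfy*
$$\Delta(\mathscr P,\mathscr Q)\le2\|P-Q\|_1+8\max_i\mathbb E_Q|p_i-q_i|.$$
*If their graphs have a common topological order, then $\Delta(\mathscr P,\mathscr Q)\le10\|P-Q\|_1$.*

Thus observational data would suffice if the causal order were known. The costs below come entirely from uncertainty about that order.

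## 3 The IKL divergence as a certificate

Complete proofs are in Appendix A.

### 3.1 Related Work

With exact distributions and faithfulness, about $\log_2d$ experiments identify any DAG (Eberhardt et al., 2005). Verifying a proposed DAG requires only that the targets separate its covered edges (Choo et al., 2022). Mazaheri et al. (2026) weaken the faithfulness assumption needed for discovery from hard interventions. These results do not bound prediction error in terms of a divergence.

The closest quantitative work is that of Acharya et al. (2018), who test causal models with $O(\log d)$ interventions. They assume bounded in-degree and that the union of the two graphs is acyclic. Their lower bound hides a discrepancy in an untested parent configuration, an idea we also use. It counts value assignments and concerns held-out interventions of any size, so it gives no bound for our problem. Khanzadeh et al. (2026) certify agreement under bounded-cost interventions by eliminating candidates with given parent sets. Our $\Delta$ is a worst-case version of the interventional distance of Peyrard and West (2020).

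Schulman and Srivastava (2016) showed that identification from observational data on a known graph can have condition number $\exp(d^{0.49})$. Their examples use hidden confounders. Ours have none, and the experimenter chooses the interventions.

Among our tools, small-bias sign patterns go back to Naor and Naor (1993). Extrapolation through complex analysis is familiar from population recovery (Moitra and Saks, 2013). The design in Theorem 5(ii) is a standard separating system (see Shanmugam et al., 2015); our contribution there is its stability.

### 3.2 Environments chosen from the graph

**Example 4.** Let $G_Q$ be the complete DAG on $1<\dots<d$. The condition of Wildberger et al. holds if, for each edge $i\to j$, some environment leaves $i$ untouched and reaches $j$ by a directed path avoiding the parents of $i$. The odd and the even indices achieve this, since the class that omits $i$ contains $i+1$.

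Their condition depends on the estimate only through its graph. Any stable condition of this kind needs almost linearly many target sets.

**Theorem 5.**

*(i) Let $\mathcal E$ have at most $m\ge1$ target sets. There are regular, faithful models with $P=Q$ and $G_Q$ as in Example 4 such that*
$$\Delta(\mathscr P,\mathscr Q)>\tfrac1{15},\qquad D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)\le5m\,e^{-d/(512m)}.$$

*(ii) Let $2\lceil\sqrt d\,\rceil\le m\le d$. There is a family $\mathcal E$ with at most $m$ target sets, depending only on a topological order of $G_Q$, such that all regular models satisfy*
$$\Delta(\mathscr P,\mathscr Q)^2\le Cd^5e^{Cd/m}\,D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q),$$
*where $C$ is an absolute constant.*

In part (i), one edge is switched off whenever earlier variables indicate that an experiment on its endpoints is under way.

### 3.3 A lower bound in the general case

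The model in Theorem 5(i) is built after the environments are fixed, so an experimenter who knows it could choose differently. The next model is fixed first.

**Theorem 6.** *For every $d\ge2$ there are regular, faithful models $\mathscr Q,\mathscr P_1,\dots,\mathscr P_{\lfloor d/2\rfloor}$ with the same observational distribution and the following properties.*

*(i) The graph $G_Q$ is complete, each $G_{P_s}$ reverses one of its edges, and $\Delta(\mathscr P_s,\mathscr Q)>1/15$.*

*(ii) For every $m\ge1$ and any $m$ target sets, at least three quarters of the indices $s$ satisfy*
$$D_{\rm KL}(P_s^z\|Q^z)\le\epsilon_m:=100\exp(-2^{-22}d/m^2)$$
*for every hard intervention $z$ on any of these sets.*

By (1), the IKL divergence of these alternatives is at most $\epsilon_m$. A stable certificate for $\mathscr Q$ therefore needs $\Omega(\sqrt{d/\log d})$ target sets.

*Proof (sketch).* Each variable tends to agree with a fixed hash of its predecessors. Values chosen in advance cannot track the hash, so $k$ targets lower the running agreement count by order $k$. Its natural fluctuation is of order $\sqrt d$. Once the count leaves this range, all later dependencies switch off. A target set can thus test only about $\sqrt d$ of the reversed edges. ∎

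The obstruction also applies to statistics other than the IKL divergence.

**Corollary 7.** *Suppose a test draws at most $N$ samples from adaptively chosen perfect interventions on at most $m$ target sets. If it accepts $\mathscr Q$ and rejects each $\mathscr P_s$, both with probability at least $3/4$, then $N\ge\frac1{30}\exp(2^{-23}d/m^2)$.*

### 3.4 Nearly matching certificates

The upper bound rests on two lemmas. The first says that if a set predicts $X_i$ better than the parents of $X_i$ do, then intervening on $X_i$ affects that set. Entropies are taken under $Q$, and a subscript $R$ denotes a marginal.

**Lemma 8.** *For regular $\mathscr Q$ and $i\notin R$,*
$$H(X_i\mid X_{<i})-H(X_i\mid X_R)\le\tfrac32D_{\rm TV}(Q^{i,+}_R,Q^{i,-}_R).$$

The second lets such an effect survive simultaneous interventions on about $\sqrt{d\log d}$ other variables. Put $\rho=\sqrt{(\log d)/d}$. To draw a *random pool* $J$, choose $\lambda$ uniformly from $[1/4,3/4]$ and then include each index independently with probability $\lambda\rho$.

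**Lemma 9.** *For each $K>0$ there are $C_1,c_1>0$ such that the following holds for all large $d$. If $F$ is a real multilinear polynomial in $n\le d$ variables, $|F|\le1$ on $[-1,1]^n$, and $|F(0)|\ge d^{-K}$, then*
$$\Pr\big[|F(\mathbf 1_J)|\ge d^{-C_1}\big]\ge c_1.$$

**Theorem 10.** *For each $K\ge1$ there is $C$ such that, for $d\ge C$, every regular $\mathscr Q$ has a $(d^{-C},d^{-K})$-certificate consisting of at most $d^2$ hard interventions on at most $C\sqrt{d\log d}$ target sets.*

*Proof (sketch).* For each $j$, an entropy minimization selects a nearly ancestral set $T_j$ containing $j$. By Lemma 8, every other member of $T_j$ affects the rest of $T_j$. By Lemma 9, few pools make all these effects visible. A ground truth that reproduces them must order $j$ last in $T_j$. Some accurate Markov projection of $Q$ is then compatible with both causal orders, and Lemma 3 applies. ∎

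By averaging over $s$, Theorem 6 also covers random environments that only have to detect a fixed ground truth. For that task its exponent is optimal up to a constant.

**Proposition 11.** *Let $\mathscr P,\mathscr Q$ be regular with $\Delta(\mathscr P,\mathscr Q)\ge\delta>0$, and let $m\ge128\log(16/\delta)$. Take the observational environment and $m$ independent hard interventions, each setting every variable independently with probability $8/m$ to a uniform value. With probability at least $3/4$,*
$$D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)\ge c\,\delta^4m^{-1}e^{-512d/m^2},$$
*where $c>0$ is an absolute constant.*

## 4 Discussion

**Evaluating learned models.** On the complete graph, two target sets meet the exact condition of Wildberger et al. A stable guarantee takes $\tilde\Theta(\sqrt d)$ target sets when the learned mechanisms guide the experiments, and $\Theta(d/\log d)$ when only the learned graph does.

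**Scope.** Our examples are dense. Adding isolated variables to them gives the bound $e^{-\Omega(D/m^2)}$ for in-degree $D$. The lower bounds concern perfect interventions. They therefore constrain any guarantee that depends only on the targets and allows arbitrary mechanism changes. They do not exclude better guarantees for specially chosen soft interventions.

**Remaining gap.** Theorems 6 and 10 differ by a factor of $\log d$, which we have not closed. The exponent $C$ in Theorem 10 is large, and we do not claim that the certificate can be found efficiently.

## Appendix A: Full proofs

We use Pinsker's inequality in the form $\|M-N\|_1^2\le2D_{\rm KL}(M\|N)$.

We also use the following perturbation argument. Each conditional independence defines a proper algebraic subset of the simplex, so distributions faithful to the complete DAGs are dense. Given a positive $Q$ and several complete DAGs, we may therefore perturb $Q$ to a faithful distribution and refactorize it along each DAG. This preserves any finite collection of strict inequalities between quantities continuous in $Q$.

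### A.1 Proof of Lemma 3

We have
$$\|P^{i,b}-Q^{i,b}\|_1\le\sum_x|P/p_i-Q/q_i|\le4\|P-Q\|_1+16\,\mathbb E_Q|p_i-q_i|,$$
which proves the first claim.

For positive distributions $M,N$ and $i\notin S$, the triangle inequality gives
$$\sum_{x_S,x_i}M(x_S)\,|M(x_i|x_S)-N(x_i|x_S)|\le2\|M-N\|_1.$$
The absolute difference is the same for both values of $x_i$, so
$$\mathbb E_M|M(x_i|x_S)-N(x_i|x_S)|\le\|M-N\|_1.\tag{2}$$
Taking $S$ to be the predecessors of $i$ in a common order proves the second claim. ∎

### A.2 Proof of Theorem 5

**Part (i).** Let $k=\lfloor d/(4m)\rfloor$. Mark the $k$ smallest elements of each target set, or all of them if there are fewer. At most $d/4<\lfloor d/2\rfloor$ indices are marked, so some pair $u=2s-1$, $v=2s$ is unmarked. For every target set $I$ meeting this pair, the set $L_I$ of its $k$ smallest elements lies below $u$.

Given signs $\sigma_1,\dots,\sigma_{u-1}$, let $A$ indicate that $\sum_{j\in L_I}\sigma_jx_j\ge k/8$ for all such $I$. In $\mathscr Q$, the conditional mean of $X_j$ given its predecessors is $\sigma_j/4$ for $j<u$, is $Ax_u/4$ for $j=v$, and is zero otherwise. In $\mathscr P$, exchange the roles of $u$ and $v$. Then $P=Q$, and setting $X_u=1$ shows that $\Delta\ge Q(A=1)/8$.

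A hard intervention $z$ on both or neither of $u,v$ gives $P^z=Q^z$. Otherwise the likelihood ratio is at most $2$, and it equals $1$ when $A=0$. Hence $D_{\rm KL}(P^z\|Q^z)\le(\log2)P^z(A=1)$.

Suppose first that $4me^{-k/128}\le1$. Hoeffding's inequality gives $Q(A=0)\le me^{-k/128}\le1/4$ for every $\sigma$. For fixed values $a$ and uniform $\sigma$, it also gives
$$\Pr_\sigma\Big[\sum_{j\in L_I}\sigma_ja_j\ge k/8\Big]\le e^{-k/128}.$$
So for some $\sigma$ the right side of (1) is below $e^{-k/128}$. If instead $4me^{-k/128}>1$, use $A\equiv1$.

In both cases $\Delta\ge3/32$, and the right side of (1) is strictly below $4me^{-k/128}\le5me^{-d/(512m)}$. The perturbation argument gives faithfulness.

**Part (ii).** Put $b=\lfloor m/2\rfloor$ and $k=\lceil d/b\rceil\le b$. Split $[d]$ into at most $b$ consecutive *blocks* of size at most $k$. The target sets are the blocks and the residue classes modulo $b$. Each has size at most $k$, and a block meets a residue class in at most one index.

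Let $\mathcal E$ contain the observational environment and all hard interventions on these sets. Each satisfies
$$\|P^z-Q^z\|_1\le\epsilon:=\sqrt{2(1+m2^k)D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)}.$$
Write $f_S=\sum_{i\in S}\log(p_i/q_i)$ and $\|f\|=\mathbb E_Q|f|$. Let $P^I$ be the average of $P^{I,a}$ over uniform $a$.

*Step 1: errors on target sets.* We have the identity
$$Q(e^{f_I}-1)=(Q^I-P^I)\prod_{i\in I}2p_i+(P-Q).$$
For $|I|\le k$, regularity gives $\prod_{i\in I}2p_i\le(3/2)^k$ and $|f_I|\le3^k|e^{f_I}-1|$. So any two regular models satisfy
$$\|f_I\|\le5^k\big(\|P^I-Q^I\|_1+\|P-Q\|_1\big).\tag{3}$$
Put $\beta=2d\,5^k\epsilon$. Then $\|f_S\|\le\beta$ whenever $S$ is a residue class or a union of blocks. For positive distributions we will also use
$$\|M-N\|_1=2\mathbb E_N(1-M/N)_+\le2\mathbb E_N|\log(M/N)|.\tag{4}$$

*Step 2: sorting the true model by blocks.* For a union $V$ of initial blocks, let $N_V=\prod_{j\in V}q_j\prod_{j\notin V}p_j$. This is a distribution: it generates $V$ first and then follows a fixed topological order of $G_P$. By (4), $\|N_V-Q\|_1\le2\beta$.

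Let $i$ lie in block $B$. Let $V^-$ be the union of the earlier blocks, let $V^+=V^-\cup B$, and let $W$ be the predecessors of $i$ in the order of $G_P$. Then
$$N_{V^-}(x_i\mid x_{V^-\cup W})=p_i,\qquad N_{V^+}(x_i\mid x_{V^-\cup W})=Q(x_i\mid x_{V^-\cup(W\cap B)})=:\hat p_i.$$
The second equality holds because the marginal of $N_{V^+}$ on $V^+\cup W$ is $Q(x_{V^+})$ times a function of $x_W$. Applying (2) twice gives $\|p_i-\hat p_i\|\le4\beta$.

Let $p_i'$ be $\hat p_i$ clipped to $[1/4,3/4]$. Then $\|\log p_i-\log p_i'\|\le16\beta$. These mechanisms define a regular model $\mathscr P'$ in which every union of initial blocks is ancestral. Define $f'_S$ from $\mathscr P'$ as before.

*Step 3: isolating a variable.* Let $J$ be a residue class or the empty set. Then $\|f'_{[d]\setminus J}\|\le2\beta+16d\beta\le18d\beta$. Since $Q^J\le2^kQ$, (4) gives
$$\|(P')^J-Q^J\|_1\le36\cdot2^kd\beta.$$
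Marginalize to a union $V$ of initial blocks, which is ancestral in both models, and apply (3) there. This yields $\|f'_{J\cap V}\|\le72\cdot10^kd\beta$.

If $J\cap B=\{i\}$, then $f'_{\{i\}}=f'_{J\cap V^+}-f'_{J\cap V^-}$. Hence
$$\|p_i-q_i\|\le\|f_{\{i\}}\|\le160\cdot10^kd\beta.$$
Lemma 3 gives $\Delta=O(d^2\,50^k\epsilon)$. Squaring and using $k\le3d/m+1$ completes the proof. ∎

### A.3 Proof of Theorem 6

*Step 1: the hash functions.* Put $h_1=1$ and $h_j=x_{j-1}g_j(x_1,\dots,x_{j-2})$ for $j\ge2$, where each $g_j$ takes values in $\{\pm1\}$. Let $\mathscr M$ be the model with mechanisms $\frac12(1+x_jh_j/4)$.

We choose the $g_j$ so that, for every hard intervention $z=(I,a)$ and every nonempty $J\subseteq I$ with $j=\max J\ge2$,
$$\Big|\mathbb E_{M^z}\prod_{l\in J}h_l\Big|\le2\sqrt d\,(5/8)^{n/2},\qquad n=|[j-2]\setminus I|.\tag{5}$$
To see that this is possible, draw all entries of all $g_j$ independently and uniformly. Given $(g_l)_{l<j}$, the expectation has the form $\sum_yw(y)g_j(y)$ with fixed weights satisfying
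$$|w(y)|\le M^z(X_{[j-2]}=y)\le(5/8)^n.$$
Thus $\sum_yw(y)^2\le(5/8)^n$, and by Hoeffding's inequality (5) fails with probability at most $2e^{-2d}$. There are at most $5^d$ triples $(I,a,J)$, and $2\cdot5^de^{-2d}<1$.

*Step 2: the models.* Define
$$S_t=\sum_{j\le t}(x_jh_j-\tfrac14),\qquad A_j=\mathbf 1\big[|S_t|\le3\sqrt d\ \text{ for all }t<j\big],\qquad q_j=\tfrac12(1+A_jx_jh_j/4).$$
Let $G_Q$ be complete. On histories with $A_j=1$, the models $\mathscr Q$ and $\mathscr M$ use the same mechanisms before $j$. Hence $Q^z(A_j=1)=M^z(A_j=1)$ for every $z$.

For $u=2s-1$ and $v=2s$, let $\mathscr P_s$ factorize $Q$ along the order with $u$ and $v$ exchanged. Only the mechanisms of $u$ and $v$ change, and $p_up_v=q_uq_v$. The mechanism $p_v$ is an average of values in $[3/8,5/8]$. By Bayes' rule, the odds of $p_u$ lie in $[9/25,25/9]$. So all mechanisms lie in $[9/34,25/34]\subset(1/4,3/4)$.

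*Step 3: single-variable error.* Under $M$, the increments of $S_t$ are independent and centered, with variance at most one. By Kolmogorov's inequality, the event $\max_{t<u}|S_t|\le2\sqrt d$ has probability at least $3/4$ under $M$, and hence under $Q$. On this event $A_u=A_v=1$ for both values of $x_u$.

Now set $X_u=1$. Given such a history, $X_v$ has mean $g_v/4$ in $\mathscr Q$ and mean $g_vh_u/16$ in $\mathscr P_s$. The means differ by at least $3/16$. Therefore
$$\Delta(\mathscr P_s,\mathscr Q)\ge\tfrac34\cdot\tfrac3{32}>\tfrac1{15}.$$

*Step 4: divergence under an intervention.* Say that $I$ *splits* pair $s$ if it contains exactly one of $u,v$. If it does not, then $P_s^z=Q^z$. If it does, the likelihood ratio is $p_l/q_l\le2$, where $l$ is the untargeted endpoint, and this ratio is $1$ when $A_u=0$. The variables before $u$ have the same law in both models, so
$$D_{\rm KL}(P_s^z\|Q^z)\le(\log2)\,M^z(A_u=1).\tag{6}$$

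We claim that if $I$ splits at least $2k+1$ pairs before pair $s$, then
$$M^z(A_u=1)\le100e^{-k^2/(512d)}.\tag{7}$$
For $k<48\sqrt d$ the right side exceeds one, so assume $k\ge48\sqrt d$.

Let $t_0$ be the last index of the $(k+1)$-st split pair. Then $[t_0-1]$ contains at least $k$ untargeted indices. Let $L$ consist of the first $k$ targets after $t_0$, and put $t_1=\max L<u$. We have $S_{t_1}-S_{t_0}=Y_0+Y_1-k/4$, where
$$Y_0=\sum_{j\in(t_0,t_1]\setminus I}(x_jh_j-\tfrac14),\qquad Y_1=\sum_{j\in L}a_jh_j.$$
If $A_u=1$, then $S_{t_1}-S_{t_0}\ge-6\sqrt d\ge-k/8$. So $Y_0\ge k/16$ or $Y_1\ge k/16$.

Under $M^z$, the terms of $Y_0$ are independent and centered. Hoeffding's inequality bounds the probability of the first event by $e^{-k^2/(512d)}$. For the second, expand
$$e^{Y_1/16}=\prod_{j\in L}\big(\cosh\tfrac1{16}+a_jh_j\sinh\tfrac1{16}\big)$$
and apply (5), with $n\ge k$, to each nonconstant term:
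$$\mathbb E_{M^z}e^{Y_1/16}\le e^{k/512}+2\sqrt d\,(5/8)^{k/2}e^{k/16}\le2e^{k/512}.$$
Markov's inequality bounds the probability of the second event by $2e^{-k/512}$. Since $k\le d$, (7) follows.

*Step 5: counting.* Given $m$ target sets, take $k=\lfloor d/(40m)\rfloor$. If $k=0$, then $\epsilon_m>1$ and (6) suffices.

Otherwise, for each target set discard the first $2k+1$ pairs that it splits, or all of them if there are fewer. This discards at most $3d/40\le\frac14\lfloor d/2\rfloor$ pairs. For every remaining pair, (6), (7) and $k\ge d/(80m)$ give divergence strictly below $\epsilon_m$.

Only finitely many strict inequalities are involved, so the perturbation argument makes all the models faithful. ∎

### A.4 Proof of Corollary 7

Call a target set *revealing* for $s$ if some hard intervention on it has $D_{\rm KL}(P_s^z\|Q^z)>\epsilon_m$. By Theorem 6 and averaging, there is an $s$ for which the test, run on $\mathscr Q$, uses a revealing set with probability at most $1/4$.

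Couple this run with a run on $\mathscr P_s$. While the transcripts agree and no revealing set is used, the next samples can be made to differ with probability at most $\sqrt{\epsilon_m/2}$. The acceptance probabilities differ by at least $1/2$, so $1/2\le1/4+N\sqrt{\epsilon_m/2}$. Rearranging gives the claim. ∎

### A.5 Proof of Lemma 8

Let $N=\frac12(Q^{i,+}+Q^{i,-})=Q/(2q_i)$. By the chain rule,
$$\log2-H(X_i\mid X_{<i})=D_{\rm KL}(Q\|N)\ge\mathbb E_Q\log\frac{Q(x_i|x_R)}{N(x_i|x_R)}.$$
Rearrange, and use $\log t\le t-1$ and $Q\le\frac32N$:
$$H(X_i\mid X_{<i})-H(X_i\mid X_R)\le\mathbb E_Q\log\big(2N(x_i|x_R)\big)\le\tfrac32\,\mathbb E_N|2N(x_i|x_R)-1|.$$
The last expectation equals $\sum_{x_R}|N(+,x_R)-N(-,x_R)|=D_{\rm TV}(Q_R^{i,+},Q_R^{i,-})$. ∎

### A.6 Proof of Lemma 9

We use two published results.

- **Minimum modulus** (a special case of Levin, 1964, Chapter I, Theorem 11). There is an absolute constant $C_0$ with the following property. If $g$ is a polynomial with $g(0)\ne0$ and $|g(\zeta)|\le M$ for complex $|\zeta|\le6$, then $|g(\lambda)|\ge|g(0)|(|g(0)|/M)^{C_0}$ for all $\lambda\in[0,1]$ outside a set of length $1/4$.
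- **Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). A polynomial $f$ of degree at most $t$ in independent Bernoulli$(\lambda)$ bits, with $\lambda\in[1/4,3/4]$, satisfies $\mathbb Ef^4\le36^t(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $\Pr[|f|\ge\frac12|\mathbb Ef|]\ge\frac9{16}36^{-t}$.

Generate $J$ in two stages. First draw a set $I$ at rate $\rho$, and then keep each of its elements with probability $\lambda$.

*The conditional mean.* Write $F(y)=\sum_B\hat F(B)\prod_{l\in B}y_l$. Parseval's identity on $\{\pm1\}^n$ gives $\sum_B\hat F(B)^2\le1$. Put $g(\zeta)=F(\zeta\mathbf 1_I)$, so that $g(0)=F(0)$ and $g(\lambda)=\mathbb E[F(\mathbf 1_J)\mid I,\lambda]$. By Cauchy–Schwarz,
$$\mathbb E_I\max_{|\zeta|\le6}|g(\zeta)|\le\sum_B|\hat F(B)|(6\rho)^{|B|}\le(1+36\rho^2)^{d/2}\le d^{18}.$$
So the maximum is at most $d^{19}$ with probability at least $1/2$. By the minimum modulus theorem, with probability at least $1/4$ over $(I,\lambda)$,
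$$|g(\lambda)|\ge\gamma:=d^{-K-C_0(K+19)}.\tag{8}$$

*The high-degree part.* For $r=\lambda\rho$, expand $F(y)=\sum_Bc_B\prod_{l\in B}(y_l-r)$. Evaluating $\mathbb EF^2$ at independent signs of mean $r$ shows that $\sum_Bc_B^2(1-r^2)^{|B|}\le1$. Split $F=F_{\le t}+F_{>t}$ according to $|B|$. Since $1-r\le1-r^2$,
$$\mathbb E[F_{>t}(\mathbf 1_J)^2\mid\lambda]=\sum_{|B|>t}c_B^2\,(r(1-r))^{|B|}\le\rho^t.$$
Choose an integer $t$, depending only on $K$, such that $\rho^t\le\gamma^2/d$ for large $d$. With probability at least $7/8$ over $(I,\lambda)$,
$$\mathbb E[F_{>t}(\mathbf 1_J)^2\mid I,\lambda]\le8\gamma^2/d.\tag{9}$$

*Conclusion.* Both (8) and (9) hold with probability at least $1/8$. Condition on such a pair $(I,\lambda)$. For large $d$, the mean of $F_{\le t}(\mathbf 1_J)$ has absolute value at least $\gamma/2$. Hence $|F_{\le t}(\mathbf 1_J)|\ge\gamma/4$ with probability at least $\frac9{16}36^{-t}$. By (9), $|F_{>t}(\mathbf 1_J)|>\gamma/8$ with probability at most $512/d$.

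For large $d$, it follows that $|F(\mathbf 1_J)|\ge\gamma/8$ with overall probability at least $36^{-t}/16$. ∎

### A.7 Proof of Theorem 10

*Step 1: nearly ancestral sets.* Put $\eta=d^{-2K-2}/3200$, and define
$$\Gamma(R)=H(X_R)-\sum_{l\in R}H(X_l\mid X_{<l})=\sum_{l\in R}\big[H(X_l\mid X_{R\cap[l-1]})-H(X_l\mid X_{<l})\big].$$
Every bracket is nonnegative, and $\Gamma([j])=0$. Let $T_j$ minimize $\Gamma(R)+\eta|R|$ over all $R$ with $j\in R\subseteq[j]$. Comparison with $[j]$ gives $\Gamma(T_j)\le\eta d$.

For $i\in T_j\setminus\{j\}$, comparison with $T_j\setminus\{i\}$ gives
$$H(X_i\mid X_{<i})-H(X_i\mid X_{T_j\setminus\{i\}})\ge\eta.$$
By Lemma 8, some event $E_{ij}$ determined by $X_{T_j\setminus\{i\}}$ satisfies $Q^{i,+}(E_{ij})-Q^{i,-}(E_{ij})\ge2\eta/3$.

*Step 2: pooling.* Fix such a pair $(i,j)$. For each $l\ne i$, replace $q_l$ by $(1-y_l)q_l+y_l/2$. By regularity, this is a valid mechanism for every $y_l\in[-1,1]$. In the resulting model, let $F_{ij}(y)$ be the probability of $E_{ij}$ after setting $X_i=1$, minus its probability after setting $X_i=-1$.

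The polynomial $F_{ij}$ is multilinear and bounded by one. For large $d$ it has $F_{ij}(0)\ge d^{-2K-3}$. Let $C_1,c_1$ be the constants of Lemma 9 for the exponent $2K+3$. Given $\lambda$, the event $i\in J$ is independent of $J\setminus\{i\}$. So a random pool $J\subseteq[d]$ satisfies
$$i\in J\quad\text{and}\quad|F_{ij}(\mathbf 1_{J\setminus\{i\}})|\ge d^{-C_1}\tag{10}$$
with probability at least $c_1\rho/4$.

Draw $\lceil12\log d/(c_1\rho)\rceil=O(\sqrt{d\log d})$ independent pools. By a union bound, with probability at least $1-1/d$ every pair has a pool satisfying (10). Fix such pools.

The value in (10) is an average over assignments to $J\setminus\{i\}$. Hence there are hard interventions $z^+,z^-$ on $J$, differing only at $i$, with
$$|Q^{z^+}(E_{ij})-Q^{z^-}(E_{ij})|\ge d^{-C_1}.\tag{11}$$
Let $\mathcal E$ contain these two interventions for each pair, together with the observational environment. Then $|\mathcal E|\le d^2$. This construction does not involve $\mathscr P$.

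*Step 3: the true order.* Let $\mathscr P$ be any regular model with $D_{\rm IKL}(\mathscr P_{\mathcal E}\|\mathscr Q)\le d^{-C}$. For $C$ large enough, every $z\in\mathcal E$ has
$$\|P^z-Q^z\|_1\le\sqrt{2d^{2-C}}<\min\{d^{-C_1}/2,\ d^{-K}/20\}.$$
Fix a topological order of $G_P$, and suppose that the last element of $T_j$ in this order is some $i\ne j$. Then $T_j\setminus\{i\}$ contains no descendant of $i$ in $G_P$. So $P^{z^+}(E_{ij})=P^{z^-}(E_{ij})$, which contradicts (11). Therefore $j$ is last in $T_j$, for every $j$.

*Step 4: a common Markov projection.* Let $\tilde{\mathscr Q}$ have mechanisms $Q(x_j\mid x_{T_j\setminus\{j\}})$. These are averages of values of $q_j$, so $\tilde{\mathscr Q}$ is regular. It shares a topological order with $\mathscr Q$ by construction, and one with $\mathscr P$ by Step 3. Moreover,
$$D_{\rm KL}(Q\|\tilde Q)=\sum_j\big[H(X_j\mid X_{T_j\setminus\{j\}})-H(X_j\mid X_{<j})\big]\le\sum_j\Gamma(T_j)\le\eta d^2.$$
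Thus $\|Q-\tilde Q\|_1\le d^{-K}/40$. Applying Lemma 3 to both pairs of models,
$$\Delta(\mathscr P,\mathscr Q)\le10\|P-\tilde Q\|_1+10\|\tilde Q-Q\|_1\le10\|P-Q\|_1+20\|Q-\tilde Q\|_1\le d^{-K}.\qquad∎$$

### A.8 Proof of Proposition 11

If $\|P-Q\|_1\ge\delta/4$, the observational term suffices. Otherwise, by Lemma 3, some $F=|p_i-q_i|$ has $\eta:=\mathbb E_QF\ge\delta/16$.

Let $z$ be a hard intervention not targeting $i$, and let $z^\pm$ be its two extensions to $i$. Summing absolute values in the identity
$$Q^z(p_i/q_i-1)=p_i(Q^z/q_i-P^z/p_i)+(P^z-Q^z)$$
gives
$$\mathbb E_{Q^z}F\le\sum_{z'\in\{z,z^+,z^-\}}\|P^{z'}-Q^{z'}\|_1.\tag{12}$$

Put $r=8/m$. For $j\ne i$, let $U_j$ independently equal $+1,-1,\circ$ with probabilities $\frac14,\frac14,\frac12$, and call this law $\mu$. Set $X_j=U_j$ unless $U_j=\circ$, in which case use the mechanism $2q_j-\frac12$. With $X_i$ following $q_i$, this generates $Q$. For $W(U)=\mathbb E[F\mid U]\in[0,1]$, we have $\mathbb E_{Q^{I,a}}F=\mathbb E_\mu[W\mid U_I=a]$.

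Inspect each $U_j$ independently with probability $2r$, and let $Z$ record the inspected coordinates whose value is not $\circ$, together with their values. Then $Z$ has the law $\pi$ of one random intervention restricted to $[d]\setminus\{i\}$. Put $\psi(Z)=\mathbb E[W\mid Z]$.

Given $Z$, the unrecorded coordinates are independent. Each has a density relative to its law under $\mu$ with values $1\pm r/(1-r)$, and so with second moment at most $1+4r^2$. Cauchy–Schwarz gives
$$\psi(Z)^2\le e^{4r^2d}\,\mathbb E_{Q^Z}F.\tag{13}$$

The tilted law $W\mu/\eta$ has divergence at most $\log(1/\eta)$ from $\mu$. By the chain rule and convexity, restricting to the inspected coordinates retains on average at most a fraction $2r$ of this divergence (Shearer's inequality). Data processing then gives
$$D_{\rm KL}(\psi\pi/\eta\,\|\,\pi)\le2r\log(1/\eta)\le1/8.$$
The total variation distance is thus at most $1/4$, which implies $\Pr[\psi(Z)<\eta/2]\le1/2$.

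When $\psi(Z)\ge\eta/2$, (12) and (13) show that one of the three completions of $Z$ has $\ell_1$ distance at least $\eta^2e^{-4r^2d}/12$. That completion is drawn with probability at least $r/2$. So each environment attains this distance with probability at least $r/4=2/m$, and all $m$ fail with probability at most $e^{-2}<1/4$. Pinsker's inequality and division by $m+1$ finish the proof. ∎
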